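# A Lottery Proof that Black-Box Watermarking Is Distortion-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahri and Wieting watermark a language model by repeatedly drawing candidate continuations and keeping one according to a keyed score. Their main theorem says that, under an independence assumption on the seeds, the output distribution is unchanged, even when the watermark is nested. We prove this theorem in full by a short symmetry argument. A selection is equivalent to a lottery with one ticket per sample, so the law of its output is the average of the laws of its inputs. The proof uses no Gumbel variables, integrals or binomial sums, and it does not need the inputs to be independent. The same lottery also shortens the proof of their ROC-AUC bound.

## 1 Introduction

A watermark is easier to adopt if it provably leaves the distribution of a model's text unchanged. Bahri and Wieting (2026) obtain this *distortion-free* property for a scheme that only needs samples from the model. The scheme draws $m$ sequences, gives each distinct one a pseudorandom score $u$, and returns the one maximizing $u^{m/c}$, where $c$ is the number of times it was drawn. If the draws are all different, symmetry shows that each is equally likely to win. The difficulty comes from repeated draws, and from feeding the output of one watermark into another.

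In this note, we show that symmetry handles both. If $u$ is uniform, then $u^{1/c}$ is distributed as the largest of $c$ independent uniforms. The scheme therefore behaves as though *every draw, repeated or not, held its own lottery ticket*. It follows that a selection averages the laws of its inputs, and averaging copies of one law returns that law however often it is done.

## 2 Related Work

Aaronson and Kirchner (2023) introduced the watermark that picks the token maximizing $u_i^{1/p_i}$, where $p$ is the next-token distribution. Fernandez et al. (2023) analyze it, and Kuditipudi et al. (2023) give a version that is robust to edits. Efraimidis and Spirakis (2006) had used the same rule for weighted sampling. The fact that it picks $i$ with probability $p_i$ is a form of the Gumbel-max trick.

Giboulot and Furon (2024) select among whole chunks of text and obtain an approximately distortion-free scheme. Dathathri et al. (2024) prove that multi-layer tournaments with two tokens per match are non-distortionary, and extend this to sequences by masking repeated contexts. Wu et al. (2024) study the bias that arises when pseudorandom values are reused.

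The identity behind our lottery is classical: it is the max-stability that also underlies the Gumbel-max trick. Treating an item of integer weight $c$ as $c$ unweighted copies is a standard idea in weighted MinHash; see Gollapudi and Panigrahy (2006) and the survey of Wu et al. (2018). We claim neither idea, only their use to simplify the proofs below.

## 3 Algorithm

We recall the scheme of Bahri and Wieting, without modification.

**Preliminaries.** Let $F$ be a continuous cumulative distribution function (CDF), and let $F[s]$ be the pseudorandom draw from $F$ with seed $s$. Let $F_d$ be the CDF of a sum of $d\ge1$ independent draws from $F$. It is continuous, since adding an independent variable to an atomless one creates no atoms.

If $Z$ has a continuous CDF $G$, then $G(Z)\sim U(0,1)$. Indeed, for $0<z<1$ we have $\{G(Z)\le z\}=\{Z\le q\}$, where $q$ is the largest point with $G(q)=z$.

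**Watermark encoding.** A *selection* with key $K$ takes sequences $Q_1,\dots,Q_m$ and does the following.

1. List the distinct sequences $X_1,\dots,X_j$ and their counts $c_1,\dots,c_j$, which sum to $m$.
2. Hash their $n$-grams with $K$ to obtain seeds. Keep one randomly chosen occurrence of each seed, and give a fresh seed to any sequence left without one. Each $X_l$ now has a nonempty set of seeds $S_l$, and these sets are disjoint.
3. Set $u_l=F_{|S_l|}\big(\sum_{s\in S_l}F[s]\big)$ and return the $X_l$ that maximizes $u_l^{m/c_l}$.

Text is produced in *rounds*, each appending one chunk, until a stopping rule applied to the text ends the loop. A chunk has $k$ tokens, except possibly the last. The *history* $H$ is the list of chunks emitted so far, and $\mu_H$ is the model's law for the next chunk given the prompt and $H$.

Ordinary decoding is the loop that appends one draw from $\mu_H$ per round. The *flat* watermark draws $m$ samples from $\mu_H$ and appends the selected one.

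**Recursive watermarking.** With $t$ keys, a round places $m^t$ samples from $\mu_H$ at the leaves of a complete $m$-ary tree of height $t$. Each internal node selects among its children's values, using the key for its level, and the value at the root is appended. The flat scheme is the case $t=1$.

**Watermark detection.** A text whose $T$ distinct $n$-grams have pseudorandom values $R_1,\dots,R_T$ under the key receives the score $F_T(R_1+\dots+R_T)$.

**Relation to similar work.** The original proof (Bahri and Wieting, 2026, Lemma A.1 and Theorem 4.1) converts the scores to Gumbel variables, invokes the Gumbel-max trick, and sums against the binomial law of a count. That last step requires i.i.d. inputs. To handle recursion, the proof must therefore also argue that different selections have mutually independent outputs.

The closest later argument we know is that of Yossef, Patashnik and Zamir (2026), who treat a single selection among independent samples grouped by semantic code. They deduce distortion-freeness from the fact that each sample is returned with equal probability, and our averaging step is the same idea. They observe that plain symmetry works when all codes differ but breaks when codes repeat, and they use Gumbel selection or representative sampling for that case.

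With tickets, the symmetry argument itself covers repeats, so there is no weighted sampling lemma to prove or cite. By tracking only marginal laws, we also get the recursive case with no further lemma.

## 4 Theory

We state the results here and prove them in the Appendix. Bahri and Wieting assume that the deduplicated seeds are conditionally independent given the counts. We write this hypothesis out in the form in which their proof uses it.

**Assumption (Independence).** *In each selection, for every index $i$ and sequence $x$, the values $F[s]$ of the deduplicated seeds are i.i.d. with law $F$, conditionally on the history, the counts, the sizes $|S_l|$, and the event $X_i=x$.*

Each part of this wording appears in their proof:

- They pass from independent seeds to an array of i.i.d. $F$-values, with rows of length $|S_l|$, by pseudorandomness.
- They apply this after labelling the target sequence $x$ as $X_1$.
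- They treat each round, given the history, as a new call on the extended prompt.

Appendix A.2 shows that the theorem becomes false if either the label or the history is left out of the conditioning. We assume nothing about the joint behavior of different selections within a round.

**Theorem 4.1 (Distortion-free property; Bahri and Wieting).** *Fix a language model, a prompt, a continuous $F$, and any $m,k,n,t\ge1$. Let $X_w$ be the output of the flat or recursive watermark, and let $X_u$ be the output of ordinary decoding with the same stopping rule. Under the independence assumption,*
$$\mathbb P(X_w=X)=\mathbb P(X_u=X)\quad\text{for every finite sequence }X.$$

The lottery also describes the winner's score: it is the top ticket raised to the winner's count. This yields their detection guarantee. The inequality whose calculation they omit turns out to be concavity of the logistic function.

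**Theorem 4.2 (Lower bound on detection ROC-AUC; Bahri and Wieting).** *Take the flat scheme with $k=1$, $F=U(0,1)$ and $m\ge2$, under the independence assumption and ignoring hash collisions. Let $s_1$ be the score of $T$ watermarked tokens whose $n$-grams are distinct and whose pseudorandom values are independent. Let $s_0$ be an independent null score, computed from $T$ i.i.d. uniform values. Let $\alpha$ be the expectation of $\sum_i (c_i/m)\log(m/c_i)$, averaged over the $T$ rounds. Then*
$$\mathbb P(s_1\ge s_0)\ \ge\ \frac{3T\lambda^2\alpha^2}{1+3T\lambda^2\alpha^2},\qquad\text{where}\quad\lambda=\frac1{\log m}\left(\frac m{m+1}-\frac12\right).$$

Dispensing with independent inputs has a further benefit. Bahri and Wieting hold the key fixed in their independence argument, and remark that selections sharing a *random* key can be dependent. Our proof covers that setting too.

Call the pseudorandom function *ideal* if distinct (key, $n$-gram) pairs have distinct seeds, and the values of these seeds and of all fresh seeds are i.i.d. with law $F$, independently of the randomness used for sampling and deduplication.

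**Proposition 4.3 (Ideal pseudorandomness).** *Suppose the pseudorandom function is ideal, the $t$ keys are distinct, and the sets $W_r$ of $n$-grams that can be scored in round $r$ are pairwise disjoint. Then the independence assumption holds.*

Disjointness is automatic when there is a single round. It also holds when there are at most $L$ rounds and $n\ge kL$. In that case round $r$ scores whole prefixes of the generated text, with lengths in $((r-1)k,\,rk]$. For small $n$, recurring $n$-grams can violate the assumption.

## 5 Conclusion

The exponent $m/c$ gives a sequence drawn $c$ times the same chance as $c$ lottery tickets. Each selection therefore averages its input laws, which proves distortion-freeness for the flat and recursive schemes together.

## A Appendix

### A.1 Omitted Proofs

**Proof of Theorem 4.1.** Consider a selection with inputs $Q_1,\dots,Q_m$ and output $Y$. Fix a sequence $x$, and condition as in the assumption, so that $X_i=x$. The scores use disjoint sets of seeds, and each is a continuous CDF evaluated at a variable with that CDF. They are therefore i.i.d. $U(0,1)$, and
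$$\mathbb P\big(u_l^{1/c_l}\le z\big)=z^{c_l}\qquad(0\le z\le1).$$

Now deal out $m$ independent $U(0,1)$ tickets, $c_l$ of them to $X_l$. The best tickets of the different $X_l$ are also independent with CDFs $z^{c_l}$, so they have the same joint law as the $u_l^{1/c_l}$. Maximizing $u_l^{m/c_l}$ is the same as maximizing $u_l^{1/c_l}$. Hence $x$ is selected with the probability that it holds the top ticket. Ties have probability zero, so by symmetry this is $c_i/m$, the fraction of inputs equal to $x$.

If $x$ is not an input, both that fraction and its chance of selection are zero. Averaging over everything except $H$ gives
$$\mathbb P(Y=x\mid H)=\frac1m\sum_{a=1}^m\mathbb P(Q_a=x\mid H).$$

Thus, given $H$, the law at each node of the tree is the average of its children's laws. Every leaf has law $\mu_H$, so the root does too. Watermarked and ordinary decoding therefore extend each history with the same probabilities. They also stop by the same rule, so their outputs have the same law. ∎

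**Proof of Theorem 4.2.** Since $k=1$, each $X_i$ has exactly one seed, and $u_i$ is its pseudorandom value. Given the counts, represent $u_i$ as the $c_i$-th power of the best ticket of $X_i$, as above. The top ticket $M$ has CDF $z^m$ and, by symmetry, is independent of its position. The winner's value $R$ therefore satisfies
$$\mathbb E[R\mid c]=\sum_i\frac{c_i}m\,\mathbb E[M^{c_i}]=\sum_i\frac{c_i}m\cdot\frac m{m+c_i}.$$

The function $y\mapsto1/(1+e^{-y})$ is concave on $[0,\log m]$, so it lies above its chord $\frac12+\lambda y$. Taking $y=\log(m/c_i)$ gives
$$\mathbb E[R\mid c]\ \ge\ \frac12+\lambda\sum_i\frac{c_i}m\log\frac m{c_i}.$$

Let $D$ be the sum of the $T$ watermarked values minus the sum of the $T$ null values. Its mean $\delta$ satisfies $\delta\ge T\lambda\alpha\ge0$. A variable in $[0,1]$ has variance at most $1/4$, so independence gives $\operatorname{Var}D\le T/4+T/12=T/3$. By Cauchy–Schwarz,
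$$\delta^2\le\big(\mathbb E[D\,\mathbf 1_{D\ge0}]\big)^2\le(\delta^2+T/3)\,\mathbb P(D\ge0).$$
This is Cantelli's inequality, with which the original proof also ends. Since $F_T$ is nondecreasing,
$$\mathbb P(s_1\ge s_0)\ \ge\ \mathbb P(D\ge 0)\ \ge\ \frac{\delta^2}{\delta^2+T/3}\ \ge\ \frac{3T\lambda^2\alpha^2}{1+3T\lambda^2\alpha^2}.\qquad∎$$

**Proof of Proposition 4.3.** Consider a selection in round $r$ with key $K$. Its history, its inputs, and its allocation of $n$-grams to candidates are determined by three things: the randomness for sampling and deduplication, the values read in earlier rounds, and the values read at lower levels of the current tree.

Earlier rounds read no $n$-gram in $W_r$, and lower levels use other keys. So the table of values for the pairs $(K,w)$ with $w\in W_r$ is independent of the history, inputs and allocation. Given these, the selection reads fixed, distinct entries of that table, together with any fresh values. These are i.i.d. with law $F$. Averaging over the information not named in the assumption proves the claim. ∎

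### A.2 Examples

Take $m=2$, $k=n=1$ and $F=U(0,1)$, and list candidates in order of first appearance. Let the model emit $a$ or $b$ with equal probability in every context. Write $g(a)$ and $g(b)$ for the two pseudorandom values under a given key. Given $g$, a selection between two model samples returns the token with the larger value with probability $3/4$.

**Inputs can be dependent.** Let $g$ be ideal. Two selections that share $g$ both return $a$ with probability
$$\tfrac12\left(\tfrac34\right)^2+\tfrac12\left(\tfrac14\right)^2=\tfrac5{16}\ne\tfrac14.$$
In a single round with two distinct keys, the root's inputs are therefore dependent and their counts are not binomial. Proposition 4.3 and Theorem 4.1 still apply.

**The history is needed in the assumption.** Run the flat scheme for two rounds with the same ideal $g$. The samples are independent of $g$, so both selections satisfy the assumption with the history omitted. Yet the calculation above shows that $aa$ has probability $5/16$ rather than $1/4$. This is an instance of the reuse bias studied by Wu et al. (2024).

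**The label is needed in the assumption.** Run one flat round, with $g(a)$ the larger and $g(b)$ the smaller of two independent uniforms. Given counts $(1,1)$, the scores are these two values in random order. Given the count $(2)$, the single score is one of them chosen at random. The scores are thus i.i.d. uniform given the unlabelled counts, yet $a$ is returned with probability $3/4$.
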